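\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{rem}{Remark}

\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tc}{\text{:}}

\begin{document}
\begin{frontmatter}

\title{Determining metric species trees from clade probabilities under the coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A collection of gene trees is often summarized by the frequencies of its clades. Under the multispecies coalescent model, clade probabilities are known to determine the topology of the species tree. Allman, Degnan, and Rhodes conjectured in 2011 that they determine its edge lengths as well.

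We prove this conjecture for every species tree, binary or not, with no genericity assumption on the edge lengths and with any number of individuals sampled per species. Once the topology of an $n$-taxon tree has been found, $n-2$ explicit sums of clade probabilities determine all of its internal edge lengths. Moreover, the depths of the nodes are Lipschitz functions of the logarithms of these sums, with a constant that depends neither on the tree nor on $n$. This leads to a convergent algorithm for estimating edge lengths from clade frequencies. For a known topology and bounded depth, $O(\log n)$ gene trees suffice for any fixed accuracy.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Genes sampled from the same species need not share an evolutionary tree. When speciations occur in quick succession, gene lineages can pass through several ancestral populations before they merge, and the order of the mergers varies from locus to locus. The multispecies coalescent model \cite{pamilo,rannala} describes this variation. Its parameter is a metric species tree: a rooted topology together with internal edge lengths, which measure time relative to population size. These lengths govern how much the gene trees disagree.

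Since gene tree topologies are too numerous for their individual probabilities to be estimated well, inference usually relies on summaries. For rooted triples and unrooted quartets, a simple formula converts a probability into a length on the species tree, and several methods estimate edge lengths in this way \cite{mpest,sayyari,yourdkhani}. Another common summary is the frequency of each \emph{clade} among the gene trees, which is what consensus methods and concordance analysis \cite{ane} work with. No comparable formula is known for clades.

Allman, Degnan, and Rhodes \cite[Corollaries 12 and 14]{adrclade} used linear invariants to show that clade probabilities determine the topology of a binary species tree with generic edge lengths. Their later analysis \cite{adrstar} of the STAR method \cite{star} gives the topology for all positive edge lengths, and for non-binary trees. They also showed that the probabilities of splits on unrooted gene trees determine the unrooted species tree topology \cite{adrustar} and, for generic edge lengths and apart from some small cases, the rooted one \cite{adrsplit}. All of these results concern the topology alone. That clade probabilities also determine the edge lengths was conjectured in \cite[Section 7]{adrclade}, where the relevant polynomial systems were reported to be solvable for particular small trees. To our knowledge the conjecture has remained open, even for generic lengths. The STAR method does attach lengths to its output, but these are not the lengths on the species tree \cite{adrstar,adrustar}.

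\medskip

We prove the conjecture in Section \ref{sec:id}: two species trees with the same clade probabilities have the same topology and the same internal edge lengths (Theorem \ref{thm:main}). There is no exceptional set of lengths, and polytomies and multiple samples per species are allowed. Given the topology, we use only $n-2$ sums of clade probabilities, which for a binary tree on $n$ taxa is the fewest possible.

The proof is quantitative. If these sums agree for two trees of the same topology to within a factor $e^{\epsilon}$, then the depths of corresponding nodes differ by at most $300\epsilon$, however many taxa there are (Theorem \ref{thm:stable}). In Section \ref{sec:est} we use this to construct an estimator of the edge lengths from clade frequencies, with an algorithm for computing it and a bound on the number of gene trees it needs.

\medskip

The main obstacle is one pointed out in \cite{adrclade}: clade probabilities cannot be marginalized to subsets of taxa by a linear formula independent of the species tree. Lineages from anywhere on the tree can break up a clade, so its probability typically involves all edge lengths at once. Exchangeability of lineages yields equalities and inequalities that reveal the topology, but lengths require more information about the model.

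We therefore look only at clades containing genes from both sides of the species tree root. These form in the root population, where the distribution of tree shapes is known. (The idea is analogous to using only polymorphisms that predate the root in models of allele frequencies \cite{wang,roy}.) In Section \ref{sec:root} we find, for each node $v$ at depth $t_v$, a sum of probabilities of such clades equal to $e^{-t_v}f_v$, where $f_v$ lies between $1/3$ and $1$. The factor $f_v$ still depends on the whole tree. However, Section \ref{sec:move} shows that all the $f_v$ decrease as nodes move away from the root, and that they do so by nearly the same amount. These two facts are enough to rule out a second solution.

\section{Definitions}\label{sec:defs}

We follow the notation of \cite{adrclade} where possible. Let $\mathcal X$ be a set of $n\ge3$ taxa. A \emph{species tree} $\sigma=(\psi,\lambda)$ consists of a rooted tree $\psi$ with leaf set $\mathcal X$, in which each internal node has at least two children, and a length in $(0,\infty)$ for each internal edge. The root $\rho$ is at the top, and $\MRCA$ denotes the most recent common ancestor on $\psi$. Genes sampled from taxa $a,b,\dots$ are written $A,B,\dots$, and $\mathcal C_g$ is the set of genes sampled from $\mathcal C\subseteq\mathcal X$.

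Under the \emph{multispecies coalescent}, one lineage starts at each leaf and moves upward. Each pair of lineages in the same edge coalesces at rate 1, and the lineages reaching $\rho$ continue to coalesce in a root population of infinite length. The result is a rooted binary topological gene tree. A \emph{clade} on it is the set of leaves below one of its nodes, and $\PP_\sigma(\mathcal C_g)$ is the probability that $\mathcal C_g$ is a clade.

\begin{defn}
For distinct taxa $a,b,c$, let
$$R_\sigma(ab|c)=\sum_{\substack{\mathcal C\subseteq\mathcal X\\ a,b\in\mathcal C,\ c\notin\mathcal C}}\PP_\sigma(\mathcal C_g).$$
\end{defn}

Thus $R_\sigma(ab|c)$ is the expected number of clades containing $A$ and $B$ but not $C$. It is not the probability of the rooted triple $((A,B),C)$, since a gene tree displaying that triple may have many such clades.

A non-binary species tree has the same gene tree distribution as any binary resolution of it with length 0 on the new edges. We can therefore work with binary trees, provided we allow lengths of 0.

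\begin{defn}
Let $\psi$ be binary, and let $V$ be the set of its $n-2$ internal nodes other than $\rho$. Write $\bar v$ for the parent of $v$. The \emph{depth} $t_v$ of $v\in V$ is its distance from $\rho$. With $t_\rho=0$, the edge above $v$ has length $\lambda_v=t_v-t_{\bar v}$. The possible depth vectors form the closed convex set
$$\mathcal T_\psi=\{t\in\mathbb R^V: t_v\ge t_{\bar v}\text{ for all }v\in V\},$$
on which we use the norm $\|t\|=\max_v|t_v|$.
\end{defn}

\begin{defn}
For each $v\in V$, fix taxa $a_v,b_v,z_v$ with $\MRCA(\{a_v,b_v\})=v$ and $\MRCA(\{a_v,z_v\})=\rho$. If $\sigma$ has depth vector $t\in\mathcal T_\psi$, set
$$R_v(t)=R_\sigma(a_vz_v|b_v).$$
\end{defn}

Finally, we need notation for numbers of lineages. For a node $w$ of a binary tree, $K_w$ is the number of lineages present at $w$. For $w\ne\rho$, $L_w$ is the number remaining at the top of the edge above $w$. Hence $K_w=L_w=1$ at a leaf, and $K_w=L_{w'}+L_{w''}$ if $w$ has children $w',w''$. We abbreviate $K_\rho$ to $K$.

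\section{Clades that span the root}\label{sec:root}

In this section and the next, $\psi$ is a fixed binary topology.

When $k$ lineages coalesce in a single population, a specified set of $j<k$ of them forms a clade with probability $\frac{2k}{j(j+1)}\binom kj^{-1}$ (\cite{rosenberg}; see also \cite[Lemma 4.2]{zhu}). For $k\ge3$, the expected number of clades that contain two specified lineages and omit a third is therefore
\begin{equation}\label{eq:h}
h(k)=\sum_{j=2}^{k-1}\binom{k-3}{j-2}\frac{2k}{j(j+1)}\binom kj^{-1}
=\binom{k-1}2^{-1}\sum_{j=2}^{k-1}(k-j)\frac{j-1}{j+1}.
\end{equation}
For instance, $h(3)=1/3$ and $h(4)=7/18$. We adopt the convention $h(2)=5/18$, and put $\Delta(k)=h(k)-h(k-1)$ for $k\ge3$, so that $\Delta(3)=\Delta(4)=1/18$. The following elementary facts are proved in the Appendix.

\begin{lem}\label{lem:h}
For all $k\ge3$,
\begin{enumerate}
\item[(a)] $1/3\le h(k)<1$ and $\Delta(k)\ge\Delta(k+1)>0$;
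\item[(b)] $\binom{k-1}2\Delta(k)\le\binom k2\Delta(k+1)$;
\item[(c)] $(k-2)\Delta(k)\le1/6$ and $(k-3)\Delta(k)\le4/25$.
\end{enumerate}
\end{lem}

To express $R_v$ through $h$, we modify the coalescent slightly.

\begin{defn}
For $v\in V$, \emph{process $v$} is the multispecies coalescent below $\rho$, except that the lineages ancestral to $A_v$ and $B_v$ may not coalesce with each other. \emph{Process $0$} is the unmodified one. For $v\in V\cup\{0\}$, let $\EE_v$ denote expectation under process $v$, and let
$$f_v(t)=\EE_v[h(K)].$$
\end{defn}

Put $\chi_{vw}=1$ if $v\in V$ and $w$ is $v$ or an ancestor of $v$, and $\chi_{vw}=0$ otherwise. Under process $v$, the number of lineages in the edge above $w$ is a pure death chain that moves from $k$ to $k-1$ at rate
\begin{equation}\label{eq:rate}
\binom k2-\chi_{vw},\qquad k\ge1+\chi_{vw}.
\end{equation}

\begin{prop}\label{prop:R}
For all $v\in V$ and $t\in\mathcal T_\psi$,
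$$R_v(t)=e^{-t_v}f_v(t)\qquad\text{and}\qquad 1/3\le f_v(t)<1.$$
\end{prop}

\begin{proof}
The lineages of $A_v$ and $B_v$ share a population along the path from $v$ to $\rho$. While distinct, they coalesce there at rate 1, whatever the other lineages do. The multispecies coalescent can thus be generated by following process $v$ until an independent rate 1 exponential clock, run along this path, rings. Consequently the two lineages are distinct at $\rho$ with probability $e^{-t_v}$, and conditioned on this event the coalescent below $\rho$ is process $v$.

A clade containing $A_v$ and $Z_v$ can only form above $\rho$. If $A_v$ and $B_v$ have coalesced below $\rho$, every such clade contains $B_v$. Otherwise $A_v,B_v,Z_v$ lie on three different lineages among the $K$ entering the root population. Given $K$, the expected number of clades containing $A_v$ and $Z_v$ but not $B_v$ is then $h(K)$. This proves the formula. The bounds follow from Lemma \ref{lem:h}(a), since $K\ge3$ under process $v$.
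\end{proof}

\begin{example}
Let $\sigma=(((a,b)\tc x,c)\tc y,d)$, with $u=\MRCA(\{a,c\})$ and $v=\MRCA(\{a,b\})$, so that $t_u=y$ and $t_v=x+y$. Here $K$ is 3 or 4 under both processes. It equals 4 with probability $e^{-x-2y}$ under process $u$, and $e^{-2y}$ under process $v$. Hence
\begin{align*}
R_u&=\PP_\sigma(\{A,D\})+\PP_\sigma(\{A,B,D\})=e^{-y}\left(\tfrac13+\tfrac1{18}e^{-x-2y}\right),\\
R_v&=\PP_\sigma(\{A,D\})+\PP_\sigma(\{A,C,D\})=e^{-x-y}\left(\tfrac13+\tfrac1{18}e^{-2y}\right),
\end{align*}
in agreement with \cite[Table 1]{adrclade}.
\end{example}

Proposition \ref{prop:R} already confines each depth to an interval of length $\log3$. To determine it exactly, we must understand how the $f_v$ vary with $t$.

\section{The effect of moving a node}\label{sec:move}

The functions $f_v$ are built from exponentials of finite rate matrices, so they are smooth. For $v\in V\cup\{0\}$ and $w\in V$, write
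$$M_{vw}=-\frac{\partial f_v}{\partial t_w}.$$
The main result of this section is that these quantities are non-negative and depend only weakly on $v$.

\begin{thm}\label{thm:deriv}
At every $t\in\mathcal T_\psi$, all $M_{vw}$ are non-negative. Moreover, for $v,w\in V$ we can write
$$M_{vw}=M_{0w}+\alpha_{vw}-\beta_{vw},$$
where $\alpha_{vw},\beta_{vw}\ge0$ and, for each $v\in V$,
$$\sum_{w\in V}\alpha_{vw}\le\frac4{25},\qquad \sum_{w\in V}\beta_{vw}\le\frac16.$$
\end{thm}

What will matter about these constants is that their sum, $49/150$, is less than the lower bound $1/3$ for $f_v$.

The proof uses the standard coupling of two death chains (see, e.g., \cite{lindvall}). The chains jump together at the smaller of their current rates, and the one with the larger rate also jumps alone at the difference of the rates. We apply this edge by edge, from the leaves upward, to the lineage counts of processes $v$ and $0$.

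\begin{lem}\label{lem:couple}
Let $v\in V$. Under this coupling:
\begin{enumerate}
\item[(a)] if process $v$ has at least as many lineages as process $0$ at the bottom of an edge, then this remains true throughout the edge;
\item[(b)] when both processes start from the leaves, their counts agree on all edges off the path from $v$ to $\rho$, while on that path the count for process $v$ exceeds that for process $0$ by $0$ or $1$.
\end{enumerate}
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:rate}, when the counts are equal process $v$ cannot jump alone. This gives (a). On an edge off the path, and on all edges below it, the two processes have the same rates, so their counts agree. On the path, suppose the counts are $k+1$ for process $v$ and $k\ge1$ for process $0$. Since $\binom{k+1}2-1\ge\binom k2$, process $0$ cannot jump alone, so the difference cannot grow to 2. At each node on the path, the same number is added to both counts.
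\end{proof}

Next we measure the influence of one lineage on $h(K)$. For $v\in V\cup\{0\}$, $w\in V$, and $k\ge1+\chi_{vw}$, let $U_{vw}(k)$ be the expected value of $h(K)$ under process $v$ when the count at $w$ is reset to $k$. For $k\ge2+\chi_{vw}$ put
$$\Delta_{vw}(k)=U_{vw}(k)-U_{vw}(k-1),$$
and let $\Delta_{v\rho}=\Delta$. In the formulas below, a difference that is undefined always has coefficient zero, and the product is read as zero.

\begin{lem}\label{lem:mark}
Let $v\in V\cup\{0\}$ and $w\in V$.
\begin{enumerate}
\item[(a)] Suppose there are $k\ge2+\chi_{vw}$ lineages at $w$ in process $v$. Mark one of them, which for $v\in V$ is not ancestral to $A_v$ or $B_v$. Let $J$ be the indicator of the event that it takes part in no coalescence between $w$ and $\rho$. Then $\Delta_{vw}(k)$ is the expected value of $J\Delta(K)$.
\item[(b)] If $k'\ge k\ge2$ and $k'\ge2+\chi_{vw}$, then $0\le\Delta_{vw}(k')\le\Delta_{0w}(k)$.
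\end{enumerate}
\end{lem}

\begin{proof}
At a point $s$ on the path from $w$ to $\rho$, let $N_s$ be the number of lineages present, where the marked lineage is not counted as long as it has not coalesced. The first coalescence of the marked lineage occurs at rate $N_s$ and leaves $N_s$ unchanged. Both before and after it, $N_s$ decreases at the rates in Eq.~\eqref{eq:rate} and receives the lineages joining the path from the side. Thus $N$ is the count for process $v$ started with $k-1$ lineages at $w$. Writing $N_\rho$ for its value once the lineages from the other side of the root have been added, we have $K=N_\rho+J$. Therefore
$$\Delta_{vw}(k)=\EE[h(N_\rho+J)-h(N_\rho)]=\EE[J\Delta(K)],$$
which is (a). Conditioning on the path of $N$ gives
$$\Delta_{vw}(k)=\EE\left[\exp\left(-\int N_s\,ds\right)\Delta(N_\rho+1)\right],$$
with the integral taken along the path from $w$ to $\rho$. By Lemma \ref{lem:h}(a), the quantity in brackets is positive and non-increasing in $N$. By Lemma \ref{lem:couple}(a), process $v$ started with $k'-1$ lineages at $w$ can be coupled to have at least as many lineages everywhere as process $0$ started with $k-1$. This proves (b).
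\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deriv}]
We first compute the derivatives. Let $v\in V\cup\{0\}$ and $w\in V$. Then $f_v=\pi e^{\lambda_wQ}g$, where $\pi$ is the distribution of $K_w$, $Q$ is the rate matrix given by Eq.~\eqref{eq:rate}, and $g(l)$ is the expected value of $h(K)$ when $L_w=l$. None of $\pi,Q,g$ depends on $\lambda_w$. The derivative of $e^{\lambda_wQ}$ can be written as either $Qe^{\lambda_wQ}$ or $e^{\lambda_wQ}Q$, so with the other edge lengths held fixed,
\begin{align}
-\frac{\partial f_v}{\partial\lambda_w}
&=\EE_v\left[\left(\tbinom{K_w}2-\chi_{vw}\right)\Delta_{vw}(K_w)\right]\label{eq:bottom}\\
&=\EE_v\left[\left(\tbinom{L_w}2-\chi_{vw}\right)\Delta_{v\bar w}(K_{\bar w})\right].\label{eq:top}
\end{align}
Expression \eqref{eq:top} is zero if $w$ is a leaf, so pendant edges need no separate treatment below.

Increasing $t_w$ lengthens the edge above $w$ and shortens those above its children $w',w''$. Use Eq.~\eqref{eq:bottom} for the first edge and Eq.~\eqref{eq:top} for the other two. We have $K_w=L_{w'}+L_{w''}$ and $\chi_{vw}-\chi_{vw'}-\chi_{vw''}=I(v=w)$, where $I$ is the indicator function. Hence
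\begin{equation}\label{eq:M}
M_{vw}=\EE_v\left[\left(L_{w'}L_{w''}-I(v=w)\right)\Delta_{vw}(K_w)\right]\ge0.
\end{equation}
Increasing all depths equally lengthens only the edges just below $\rho$. If $L_1,L_2$ are the counts at the tops of these two edges, Eq.~\eqref{eq:top} gives
\begin{equation}\label{eq:row}
\sum_{w\in V}M_{vw}=\EE_v\left[\left(\tbinom{L_1}2+\tbinom{L_2}2-I(v\ne0)\right)\Delta(K)\right].
\end{equation}

From now on fix $v\in V$, and let $L_1$ be the count on the side of the root containing $v$. If $w\in V$ is a proper ancestor of $v$, let $w''$ be its child off the path to $v$, and define
$$\alpha_{vw}=\EE_v[L_{w''}\Delta_{vw}(K_w)]\ge0.$$
For all other $w\in V$, let $\alpha_{vw}=0$. Then define $\beta_{vw}=M_{0w}+\alpha_{vw}-M_{vw}$.

\smallskip
We show that $\beta_{vw}\ge0$. If $w$ is not a proper ancestor of $v$, then $(L_{w'},L_{w''})$ has the same distribution under processes $v$ and $0$. So $M_{vw}\le M_{0w}$ by Eq.~\eqref{eq:M} and Lemma \ref{lem:mark}(b). If $w$ is a proper ancestor of $v$, then
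$$M_{vw}-\alpha_{vw}=\EE_v[(L_{w'}-1)L_{w''}\Delta_{vw}(K_w)].$$
Under the coupling of Lemma \ref{lem:couple}(b), $L_{w'}-1$ for process $v$ is at most $L_{w'}$ for process $0$. The two values of $L_{w''}$ agree, and $K_w$ is at least as large for process $v$ as for process $0$. By Lemma \ref{lem:mark}(b), the expectation is thus at most $\EE_0[L_{w'}L_{w''}\Delta_{0w}(K_w)]=M_{0w}$.

\smallskip
Next we bound the sum of the $\alpha_{vw}$. In process $v$, let $S$ be the number of lineages that join the path from $v$ to $\rho$ at a node strictly between the two, and then reach $\rho$ without further coalescence. Applying Lemma \ref{lem:mark}(a) to each lineage joining the path shows that $\sum_w\alpha_{vw}=\EE_v[S\Delta(K)]$. At $\rho$, the lineages counted by $S$ are distinct from one another and from those of $A_v$ and $B_v$. Therefore $S\le L_1-2\le K-3$, and by Lemma \ref{lem:h}(c),
\begin{equation}\label{eq:alpha}
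\sum_{w\in V}\alpha_{vw}\le\EE_v[(L_1-2)\Delta(K)]\le\frac4{25}.
\end{equation}

\smallskip
Finally we bound the sum of the $\beta_{vw}$. Combine Eq.~\eqref{eq:row} with the first inequality in \eqref{eq:alpha}. Since $\binom l2-1-(l-2)=\binom{l-1}2$, this gives
$$\sum_{w\in V}\beta_{vw}\le
\EE_0\left[\left(\tbinom{L_1}2+\tbinom{L_2}2\right)\Delta(K)\right]
-\EE_v\left[\left(\tbinom{L_1-1}2+\tbinom{L_2}2\right)\Delta(K)\right].$$
Couple the processes again. Let $(l_1,l_2)$ be the value of $(L_1,L_2)$ for process $0$, and let $k=l_1+l_2$. The value for process $v$ is either $(l_1,l_2)$ or $(l_1+1,l_2)$. In the first case $k\ge3$, and the two quantities in square brackets differ by
$$(l_1-1)\Delta(k)\le(k-2)\Delta(k)\le1/6.$$
In the second case both are zero if $k=2$. For $k\ge3$ they differ by
\begin{align*}
\left(\tbinom{l_1}2+\tbinom{l_2}2\right)\left(\Delta(k)-\Delta(k+1)\right)
&\le\tbinom{k-1}2\left(\Delta(k)-\Delta(k+1)\right)\\
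&\le(k-1)\Delta(k+1)\le1/6,
\end{align*}
using parts (a), (b), and (c) of Lemma \ref{lem:h} in turn. Taking expectations completes the proof.
\end{proof}

\section{Identifying edge lengths}\label{sec:id}

We now invert the map $t\mapsto(R_v(t))_{v\in V}$. Estimated values of the $R_v$ might call for negative edge lengths, so we use a notion of solution that also covers this situation.

\begin{defn}
A depth vector $t\in\mathcal T_\psi$ \emph{fits} $r\in(0,\infty)^V$ if $R_v(t)\le r_v$ for all $v\in V$, with equality whenever $t_v>t_{\bar v}$.
\end{defn}

In particular, every $t\in\mathcal T_\psi$ fits its own vector $(R_v(t))_{v\in V}$.

\begin{thm}\label{thm:stable}
Let $\psi$ be a binary topology on any number of taxa, and let $t,t'\in\mathcal T_\psi$. If $t$ fits $r$ and $t'$ fits $r'$, then
$$\|t-t'\|\le300\max_{v\in V}|\log r_v-\log r'_v|.$$
In particular, the $n-2$ numbers $R_v(t)$ determine $t$.
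\end{thm}

\begin{proof}
Let $\epsilon=\max_v|\log r_v-\log r'_v|$ and $x=t-t'$, with $x_\rho=0$. Let $p$ and $-q$ be the largest and smallest values of $x$ on $V\cup\{\rho\}$. Then $p,q\ge0$ and $\|x\|=\max(p,q)$.

Suppose $p>0$, and choose $v$ as close to the root as possible with $x_v=p$. Then $x_v>x_{\bar v}$, so $t_v-t_{\bar v}>t'_v-t'_{\bar v}\ge0$. Hence $R_v(t)=r_v$, while $R_v(t')\le r'_v$. By Proposition \ref{prop:R},
$$\log f_v(t)-\log f_v(t')=p+\log R_v(t)-\log R_v(t')\ge p-\epsilon.$$
By the mean value theorem, the left side equals $(f_v(t)-f_v(t'))/\theta$ for some $\theta\in[1/3,1]$. Therefore
\begin{equation}\label{eq:up}
f_v(t)-f_v(t')\ge p/3-\epsilon.
\end{equation}
Symmetrically, if $q>0$ there is a node $u\in V$ with
\begin{equation}\label{eq:down}
f_u(t)-f_u(t')\le-q/3+\epsilon.
\end{equation}

The segment from $t'$ to $t$ lies in $\mathcal T_\psi$, so Theorem \ref{thm:deriv} applies along it. If $q=0<p$, then $x\ge0$ and so $f_v(t)\le f_v(t')$. Inequality \eqref{eq:up} then gives $p\le3\epsilon$. The case $p=0<q$ is the same, and if $p=q=0$ there is nothing to prove.

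Suppose then that $p,q>0$. Along the segment, the derivative of $f_v-f_0$ in the direction $x$ is
$$\sum_{w\in V}(\beta_{vw}-\alpha_{vw})x_w\le\frac p6+\frac{4q}{25}.$$
Similarly, that of $f_u-f_0$ is at least $-q/6-4p/25$. Subtracting eliminates $f_0$, and integrating gives
$$\bigl(f_v(t)-f_v(t')\bigr)-\bigl(f_u(t)-f_u(t')\bigr)\le\frac{49}{150}(p+q).$$
By \eqref{eq:up} and \eqref{eq:down}, the left side is at least $(p+q)/3-2\epsilon$. Thus $p+q\le300\epsilon$.
\end{proof}

\begin{rem}
The set $\mathcal T_\psi$ has non-empty interior in $\mathbb R^{n-2}$. By invariance of domain, no family of fewer than $n-2$ continuous functions of the clade probabilities can determine $t$.
\end{rem}

To apply Theorem \ref{thm:stable} we need the topology. The following is a restatement of a result of \cite[Theorem 3.2 and Section 5]{adrstar}, and we include the argument for completeness.

\begin{prop}[\cite{adrstar}]\label{prop:top}
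A species tree $\sigma$, not necessarily binary, displays the rooted triple $((a,b),c)$ if and only if $R_\sigma(ab|c)>R_\sigma(ac|b)$.
\end{prop}

\begin{proof}
Let $E$ be the event that the lineages of $A,B,C$ are distinct at $\MRCA(\{a,b,c\})$. By exchangeability of these lineages, $E$ contributes equally to $R_\sigma(ab|c)$, $R_\sigma(ac|b)$, and $R_\sigma(bc|a)$. If $\sigma$ leaves the three taxa unresolved, then $E$ is certain and the three sums are equal. If $\sigma$ displays $((a,b),c)$, then $E$ fails with positive probability. When it fails, the gene tree displays $((A,B),C)$, and so has at least one clade of the first kind and none of the other two. Hence $R_\sigma(ab|c)>R_\sigma(ac|b)=R_\sigma(bc|a)$. Permuting the taxa covers the remaining cases.
\end{proof}

\begin{thm}\label{thm:main}
(Clade probabilities determine the metric species tree.) Let $\sigma$ and $\sigma'$ be species trees on $\mathcal X$, not necessarily binary, with arbitrary positive internal edge lengths. If $\PP_\sigma(\mathcal C_g)=\PP_{\sigma'}(\mathcal C_g)$ for all $\mathcal C\subseteq\mathcal X$, then $\sigma$ and $\sigma'$ have the same topology and the same internal edge lengths.

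Indeed, it is enough that $R_\sigma(ab|c)=R_{\sigma'}(ab|c)$ for all distinct $a,b,c\in\mathcal X$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:top} the trees display the same rooted triples, so they have the same topology \cite{semple}. Choose a binary resolution $\psi$ of it, and represent $\sigma,\sigma'$ by $t,t'\in\mathcal T_\psi$. Then $R_v(t)=R_v(t')$ for all $v\in V$, so $t=t'$ by Theorem \ref{thm:stable}.
\end{proof}

When several individuals are sampled from a species, the length of its pendant edge also affects the gene trees. It too can be recovered.

\begin{cor}
Suppose $\delta_i\ge1$ individuals are sampled from species $x_i$, on a species tree that need not be binary and whose edge lengths are all positive. Then the clade probabilities determine the topology, all internal edge lengths, and the length of the pendant edge to every $x_i$ with $\delta_i\ge2$.
\end{cor}

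\begin{proof}
Form the extended species tree of \cite{adrclade} by attaching $\delta_i$ leaves to each $x_i$ with $\delta_i\ge2$. Sampling one lineage from each of its leaves gives the same gene tree distribution, and its internal edges are exactly those listed. Now apply Theorem \ref{thm:main}.
\end{proof}

For $n\ge4$, an arbitrary distribution of gene trees cannot be recovered from its clade probabilities \cite[Theorem 2]{adrclade}. Since a metric species tree determines its gene tree distribution, Theorem \ref{thm:main} shows that nothing is lost within the model.

\begin{cor}
Under the multispecies coalescent, the clade probabilities determine the probability of every gene tree. In particular, they determine the clade probabilities for every subset of the taxa.
\end{cor}

\section{Estimating edge lengths}\label{sec:est}

Throughout this section a binary topology $\psi$ is given. We first show that any positive estimates of the $R_v$ can be converted to a depth vector.

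\begin{prop}\label{prop:alg}
Every $r\in(0,\infty)^V$ is fit by exactly one $t\in\mathcal T_\psi$. For $0<\eta<1$, this vector can be computed to within $\eta$ using a number of arithmetic operations, exponentials, and logarithms polynomial in $n$, $\log(1/\eta)$, and $\log(2+\max_v|\log r_v|)$.
\end{prop}

\begin{proof}
Uniqueness follows from Theorem \ref{thm:stable}. For existence, we treat the value of $f_0$ as a separate unknown $\kappa\in[0,1]$. Define $\Phi_\kappa:\mathcal T_\psi\to\mathcal T_\psi$ from the root downward by $\Phi_\kappa(t)_\rho=0$ and
$$\Phi_\kappa(t)_v=\max\left\{\Phi_\kappa(t)_{\bar v},\ \log\frac{\max\{1/3,\ \kappa+f_v(t)-f_0(t)\}}{r_v}\right\}.$$
By Theorem \ref{thm:deriv}, $f_v-f_0$ has Lipschitz constant $49/150$. The function $y\mapsto\log\max\{1/3,y\}$ has Lipschitz constant 3. Hence
$$\|\Phi_\kappa(t)-\Phi_{\kappa'}(t')\|\le\tfrac{49}{50}\|t-t'\|+3|\kappa-\kappa'|.$$
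So $\Phi_\kappa$ has a unique fixed point $t(\kappa)$, and $\|t(\kappa)-t(\kappa')\|\le150|\kappa-\kappa'|$. The continuous function $\phi(\kappa)=f_0(t(\kappa))-\kappa$ is positive at 0 and negative at 1. At a zero of $\phi$, the fixed point satisfies
$$t_v=\max\{t_{\bar v},\ \log(f_v(t)/r_v)\}\qquad\text{for all }v\in V.$$
By Proposition \ref{prop:R}, this says exactly that $t$ fits $r$.

For any $\kappa$, the same reasoning shows that $t(\kappa)$ fits the vector with entries $r_vf_v/\max\{1/3,f_v-\phi(\kappa)\}$, where $f_v=f_v(t(\kappa))$. The logarithms of these entries are within $3|\phi(\kappa)|$ of the $\log r_v$. By Theorem \ref{thm:stable}, $t(\kappa)$ is therefore within $900|\phi(\kappa)|$ of the solution.

By Eq.~\eqref{eq:row} and Lemma \ref{lem:h}(c), $f_0$ has Lipschitz constant at most $n/12$, so that of $\phi$ is $O(n)$. Let $\eta'=\eta/3000$. Apply bisection to $\phi$, computing $t(\kappa)$ and $\phi(\kappa)$ to within $\eta'$ at each step, and stop when the computed value of $|\phi|$ is at most $2\eta'$. Until then the computed signs are correct, so this takes $O(\log(n/\eta))$ steps. The final error is at most $2701\eta'<\eta$.

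Each step needs $O(\log(n(2+\max_v|\log r_v|)/\eta))$ iterations of $\Phi_\kappa$, starting from $0$. Each $f_v$ is evaluated in polynomially many operations by the usual recursion for the distribution of lineage counts \cite{tavare,bryant}: convolve the distributions at each node, and apply the transition matrix of the chain \eqref{eq:rate} along each edge.
\end{proof}

Given a sample of gene trees, let $\hat r_v$ be the sum defining $R_v$, with clade frequencies in place of clade probabilities. When all $\hat r_v$ are positive, let $\hat t$ be the depth vector that fits $\hat r$.

\begin{thm}\label{thm:sample}
There is an absolute constant $C$ with the following property. Let $t\in\mathcal T_\psi$ and $0<\eta,\delta<1$. If
$$m\ge C\,e^{\|t\|}\,\eta^{-2}\log(2n/\delta)$$
gene trees are sampled independently from the multispecies coalescent with depth vector $t$, then with probability at least $1-\delta$ the estimate $\hat t$ is defined and $\|\hat t-t\|\le\eta$.
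\end{thm}

\begin{proof}
Let $Y_v$ be the number of clades on one gene tree that contain $A_v$ and $Z_v$ but not $B_v$. Then $\hat r_v$ is the average of $m$ independent copies of $Y_v$, whose mean is $R_v=R_v(t)$.

For the coalescent on $k$ lineages in one population, a randomly chosen one of the two subtrees below the root has size uniform on $\{1,\dots,k-1\}$. Given their leaf sets, the subtrees are again coalescent trees (see \cite{zhu}). Two specified leaves thus lie in the same subtree with probability $2(k-2)/(3(k-1))<2/3$. By induction, they lie together in $j$ or more proper clades with probability at most $(2/3)^j$. As $Y_v=0$ unless the lineages of $A_v$ and $B_v$ are distinct at $\rho$,
$$\PP(Y_v\ge j)\le e^{-t_v}(2/3)^j\le3R_v(2/3)^j\qquad(j\ge1).$$
With $\gamma=\log(3/2)$, it follows that $\EE[Y_v^i]\le3R_v\,i!\,\gamma^{-i}$ for all $i\ge1$. Bernstein's inequality under moment conditions \cite[Section 2.8]{blm} now gives, for $0<\xi\le1/2$,
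$$\PP\left(|\hat r_v-R_v|\ge\xi R_v\right)\le2\exp\left(-\frac{m\xi^2R_v}{2(6\gamma^{-2}+\xi\gamma^{-1})}\right)\le2\exp\left(-\frac{m\xi^2e^{-\|t\|}}{228}\right).$$
Take $\xi=\eta/600$ and $C=228\cdot600^2$. By a union bound, with probability at least $1-\delta$ every $\hat r_v$ is positive and satisfies $|\log\hat r_v-\log R_v|\le2\xi$. Theorem \ref{thm:stable} completes the proof.
\end{proof}

For binary species trees, STAR estimates the topology consistently and uses only clade frequencies \cite{adrstar}. Following it with $\hat t$ therefore gives a statistically consistent estimator of the metric species tree from clade frequencies alone.

\section{Discussion}

Under the multispecies coalescent, clade probabilities identify the same parameters as the full distribution of gene tree topologies. This holds for every species tree. The topology can be read from linear inequalities among them, and the edge lengths are the unique solution of $n-2$ equations.

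The estimator of Section \ref{sec:est} was designed for ease of analysis, and we have not optimized its constants. It relies on clades that conflict with the species tree across its root. For nodes far from the root these clades are rare, which accounts for the factor $e^{\|t\|}$ in Theorem \ref{thm:sample}. The bound is thus most informative for rapid radiations, where there are many taxa but all speciations lie close to the root in coalescent units. On deeper trees, a practical method should also use clades formed near the edge being measured.

Two related questions are not answered here. One is whether the expected STAR distances, a coarser summary than the sums $R_\sigma(ab|c)$, already determine the edge lengths. The other is whether split probabilities on unrooted gene trees do so. For the latter, the natural analogs of the $R_v$ require two taxa on each side of the root and involve the sum of two depths, so a further idea is needed to locate the root within its edge.

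\appendix

\section{Properties of the function $h$}

We prove Lemma \ref{lem:h}.

\smallskip
(a) Since $\sum_{j=2}^{k-1}(k-j)=\binom{k-1}2$, Eq.~\eqref{eq:h} gives, for $k\ge3$,
$$1-h(k)=\binom{k-1}2^{-1}\sum_{j=2}^{k-1}\frac{2(k-j)}{j+1}
=4\int_0^1\!\!\int_0^1x^2(1-y)(1-y+xy)^{k-3}\,dx\,dy.$$
The second equality follows by expanding $((1-y)+xy)^{k-3}$ and evaluating beta integrals. As $0<1-y+xy<1$ inside the unit square, $1-h(k)$ is positive, strictly decreasing, and convex for $k\ge3$. Together with $h(3)=1/3$ and $\Delta(3)=\Delta(4)$, this proves (a).

\smallskip
(b) Let $c_k=\binom{k-1}2\Delta(k)$, so that $c_3=1/18$ and $c_4=1/6$. Write $H_k=\sum_{i=1}^k1/i$. For $k\ge4$, Eq.~\eqref{eq:h} gives
$$c_k=\frac1{k-3}\sum_{j=2}^{k-1}(2j-k-1)\frac{j-1}{j+1}.$$
Substituting $\frac{j-1}{j+1}=1-\frac2{j+1}$ and using $\sum_{j=2}^{k-1}(2j-k-1)=0$, we obtain
\begin{equation}\label{eq:c}
c_k=\frac{2\left[(k+3)(H_k-\frac32)-2(k-2)\right]}{k-3}=2H_k-7+12\mu_k,
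\end{equation}
where $\mu_k=\frac1{k-3}\sum_{i=4}^k1/i$. Therefore
$$c_{k+1}-c_k=\frac2{k+1}-\frac{12}{k-2}\left(\mu_k-\frac1{k+1}\right).$$
Bounding $i$ below by 4 in the denominators shows that
$$0<\mu_k-\frac1{k+1}=\frac1{k-3}\sum_{i=4}^k\frac{k+1-i}{i(k+1)}\le\frac{k-2}{8(k+1)}.$$
Hence
\begin{equation}\label{eq:inc}
\frac1{2(k+1)}\le c_{k+1}-c_k<\frac2{k+1}\qquad(k\ge4).
\end{equation}
Thus $c_k$ is increasing for $k\ge3$, which is (b).

\smallskip
(c) The first inequality says that $c_k\le(k-1)/12$, which is clear for $k=3$. For $k\ge4$, Eq.~\eqref{eq:c} shows it is equivalent to $G_k\ge0$, where
$$G_k=\frac{k+41}{24}-\frac9{k+3}-H_k+\frac32.$$
We have $G_3=0$ and
$$G_k-G_{k-1}=\frac{(k-6)(k^2-13k+24)}{24k(k+2)(k+3)}.$$
This difference is non-negative for $4\le k\le6$, negative for $7\le k\le10$, and positive for $k\ge11$. So it suffices to check $k=10$, where $H_{10}=7381/2520$ gives $G_{10}=61/16380>0$.

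For the second inequality, $k(k-3)\le(k-1)(k-2)$ implies $(k-3)\Delta(k)\le2c_k/k$. It is thus enough to show $c_k\le2k/25$. For $k\le25$ this follows from $c_k\le(k-1)/12$. For larger $k$ it follows by induction, since \eqref{eq:inc} gives $c_{k+1}-c_k<2/25$ when $k\ge25$. \qed

\end{document}
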